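# Hidden Low Rank Structure in Stochastic Linear Bandits: The Price of Forgetting the Unplayed Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the actions of a linear bandit lie near a hidden $m$-dimensional subspace of $\mathbb R^d$, the actions that are offered but not played reveal that subspace. Lale, Azizzadenesheli, Anandkumar and Hassibi (2019) exploit this by running PCA on all $K$ actions of every round. We determine how much of this data has to be kept. Let $g$ be the ratio of perturbation variance to signal variance. For an agent that retains only its played actions and rewards, the long-horizon minimax regret is $\widetilde\Theta(\sqrt{d_0T})$, where $d_0=m+\min\{d,\ \frac{g^2d^2}{K}(1+\frac dK)\}$. The optimal agent describes the unplayed actions to its future self through the way it breaks near-ties. Index policies such as OFUL and Thompson sampling cannot do this, and they suffer $\Omega(\sqrt{dT})$ however small $g$ is. We also give matching bounds for agents that retain a few extra bits per round.

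## 1. Introduction

In a stochastic linear bandit (SLB), an agent is offered $K$ vectors in $\mathbb R^d$ in each of $T$ rounds. It plays one and receives a noisy linear reward. Without further structure the optimal regret is $\widetilde\Theta(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011), and nothing is lost by discarding the unplayed actions.

Lale et al. (2019) introduced a model in which those actions matter. Each action is an isotropic perturbation of a vector in an unknown subspace, and that subspace contains the reward parameter. They argue that standard algorithms waste the unplayed actions, and their algorithm PSLB feeds all of them to PCA. This requires $Kd$ numbers per round to reach the learner, whereas the log of a deployed system may hold only the chosen item and its reward. We ask what can be achieved from such a log.

**Contributions:** For $m\ge2$, $K\ge3$ and polynomially long horizons, we prove the following, up to logarithmic factors.

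| Agent | (Minimax regret)$^2/T$ |
|---|---|
| Index policy based on played actions and rewards | at least $d$ |
| Any agent that retains only played actions and rewards | $m+\min\{d,\ \frac{g^2d^2}{K}(1+\frac dK)\}$ |
| The same with $b$ extra bits per round, $1\le b\le m+gd/\sqrt K$ | $m+\min\{d,\ \frac{g^2d^2}{Kb}\}$ |

The first line proves that the usual algorithms gain nothing from the hidden structure in the worst case. The second shows that storing unplayed actions is not the only remedy. For $K\ge d$, an agent that stores none of them does at least as well as the explicit bound derived for PSLB. The third shows that one extra bit per round can reduce the regret from $\sqrt{dT}$ to $\sqrt{mT}$.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_M^2=v^TMv$, and $e_j$ for the standard basis vectors.

**Model:** Let $2\le m\le d/2$ and $K\ge3$. The decision set $D_t$ is a list of $K$ independent copies of $\hat x=x+\psi$, drawn afresh in each round. The vectors $x$ and $\psi$ are centered and uncorrelated. The covariance $\Sigma_x$ has rank $m$, range $\operatorname{span}(V)$ for an orthonormal $V$, and extreme nonzero eigenvalues $\lambda_-\le\lambda_+$. The covariance of $\psi$ is $\sigma^2I$.

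The agent plays $X_t\in D_t$ and observes $r_t=X_t^T\theta_*+\eta_t$, where $\theta_*\in\operatorname{span}(V)$. Its regret is
$$R_T=\mathbb E\sum_{t\le T}\max_{\hat x\in D_t}(\hat x-X_t)^T\theta_* .$$

**Assumption 1 (Boundedness).** For a fixed constant $A\ge50$ and a parameter $g>0$,
$$\|x\|^2\le Ad\lambda_+,\quad \|\psi\|^2\le Ad\sigma^2,\quad \lambda_+\le A\lambda_-,\quad \frac gA\le\frac{\sigma^2}{\lambda_-}\le g,\quad |\hat x^T\theta_*|\le1 .$$

**Assumption 2 (Noise).** The $\eta_t$ are independent, 1-sub-Gaussian, and independent of the decision sets and of the agent's randomness.

In the notation of Lale et al., $\alpha=\Theta(d)$, $g_x=O(1)$ and $g_\psi=\Theta(g)$. Since $\mathbb E\|\psi\|^2=d\sigma^2$, no smaller order of $\alpha$ is possible. The agent knows $T,m,A,g,\sigma,\lambda_-$. We rescale so that $\sigma=1$.

**Agents:** The *log* before round $t$ consists of a random seed and the triples $(X_s,r_s,B_s)_{s<t}$.

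- A *$b$-bit agent* chooses $X_t\in D_t$ and a note $B_t\in\{0,1\}^b$ as a function of the log and $D_t$. The log records the vector $X_t$, but not its position in $D_t$.
- A *forgetful agent* is a $0$-bit agent.
- An *index policy* is a forgetful agent that computes a function $\mathbb R^d\to\mathbb R$ from the log and plays its first maximizer in $D_t$.

OFUL, linear Thompson sampling, and PSLB with its PCA restricted to played actions are index policies. Let $\mathfrak R_b$ be the minimax regret of $b$-bit agents under Assumptions 1 and 2.

**Conventions:** Constants $C,c$ depend only on $A$. The symbol $\Pi$ denotes any quantity bounded by a fixed power of $dK(g+1/g)$. We assume throughout that
$$T\ge\big(dK(g+1/g)\big)^{C_0}\tag{1}$$
for a large constant $C_0$, so that every $\Pi$ below is at most a small power of $T$. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ hide constants and powers of $\log T$. "W.h.p." means with probability at least $1-T^{-C}$, where $C$ can be made as large as needed. Polynomially many such events may be intersected.

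## 3. Overview of SSLB

Signalling SLB (SSLB) is our forgetful agent. It maintains a score $\hat f$ with values in $[-1,1]$, an accuracy $\epsilon$, and a number $\rho$ that bounds the order of the probability of a near-tie. All of them are functions of the log. For a large constant $C_1$, put
$$\tau=\sqrt{d/K}+d/K,\qquad N=\big\lceil(m+g^2d\tau^2)\log^{C_1}T\big\rceil .$$

> **Algorithm 1 (SSLB).** Warm up and set $\hat f=0$, $\epsilon=1$, $\rho=1/2$. Then repeat the following epoch.
> 1. Set $n=N/(\epsilon\rho)^2$. Choose a threshold and run the test (Section 3.2).
> 2. If the test succeeds, save a transmitter and halve $\epsilon$. Otherwise halve $\rho$.
> 3. If a transmitter has ever been saved, run the latest one afresh to obtain a prior (Section 3.3). Then update $\hat f$ by $n$ refinement rounds (Section 3.4).

### 3.1. Warm-Up

For $\lceil\sqrt T\rceil$ rounds the agent plays the first action in the list. Let $\hat V$ hold the top $m$ eigenvectors of the empirical second moment of these actions, and let $\hat V_\perp$ hold the others. From then on, an action is written as
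$$a=(z,y),\qquad z=\hat V^T\hat x/\sqrt{1+\lambda_-},\qquad y=\hat V_\perp^T\hat x .$$
By Lemma 3 below, the mean reward is $f(a)=\langle a,\theta\rangle$ with $\theta=(\theta_z,Gu)$, where $G=\mathbb E[yz^T]$ and $u\in\mathbb R^m$. The warm-up also gives rough estimates $\tilde G$ and $\tilde u$. The unplayed actions are used only to learn the means of
$$\phi_1(a)=(yz^T-\tilde G)\tilde u/g,\qquad \phi_2(a)=(yz^T-\tilde G)/\sqrt m ,$$
where $\phi_2$ is regarded as a vector.

### 3.2. Signalling

The *greedy* action is the first maximizer of $\hat f$ in the list. Let $F$ be the distribution function of $\hat f(a)$, so that the top score has distribution function $\Phi=F^K$. The agent plays greedily for $n$ rounds and forms the empirical distribution function $\hat\Phi$ of the played scores. It sets $\hat F=\hat\Phi^{1/K}$ and chooses the threshold $s_0=\min\{s:\hat\Phi(s)\ge\rho\}$.

Partition $\mathbb R^d$ into cubical cells of diameter $1/T$. Call a list *usable* if its top score is at least $s_0$ and it has two actions in different cells whose scores are within $16\epsilon$ of the top. In that case one such action, the *rival*, lies in a different cell from the greedy action. Let $p$ be the probability that a decision set is usable.

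Let $W\in[-1,1]$ be computed from $D_t$, with $W=0$ unless $D_t$ is usable. The agent *sends* $W$ as follows. The seed assigns a fresh uniform sign $h_t$ to each cell. If the sign of the greedy action disagrees with that of $W$, the agent plays the rival with probability $|W|$. In all other cases it plays greedily. The *output* $o_t=2h_t(X_t)$ can be read from the log, and
$$|o_t|=2,\qquad \mathbb E[o_t\mid D_t,W]=W. \tag{2}$$

The *test* sends $\mathbf 1\{D_t\text{ is usable}\}$ for at most $n$ rounds. It succeeds, and stops, at the first $n'$ for which the outputs sum to at least $\sqrt{Nn'}/\epsilon$. The saved *transmitter* is $(\hat f,\epsilon,\rho,s_0,\hat F,n,n')$.

### 3.3. Subspace Estimation

Usable decision sets are a biased sample, because a near-tie at the top rules out better actions. The transmitter therefore treats low and high scores separately. For $D=(a_1,\dots,a_K)$, let $D_{-k}$ omit $a_k$. For $\phi\in\{\phi_1,\phi_2\}$ define
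$$\chi_k=\mathbf 1\{D_{-k}\text{ is usable},\ \hat f(a_k)\le s_0\},\qquad Y=\frac1K\sum_k\chi_k\phi(a_k),\qquad Y_0=\frac1K\sum_k\chi_k .$$
Using its saved parameters, the transmitter runs three blocks.

1. For $n'$ rounds it sends $\langle\xi_t,Y\rangle/\bar\tau$, clipped to $[-1,1]$. Here $\xi_t$ is a uniform sign vector from the seed and $\bar\tau=\tau\log^CT$. Let $\hat Y$ be the average of $\bar\tau o_t\xi_t$.
2. For $n'$ rounds it sends $Y_0$. Let $\bar Y_0$ be the average output plus $C\sqrt{\log T/n'}$.
3. For $n$ rounds it plays greedily.

With $\hat\pi(s)=\sum_{i=0}^{K-1}\hat F(s-)^i\hat F(s)^{K-1-i}$, the estimate of $\mathbb E\phi$ is
$$\hat\phi=\hat F(s_0)\frac{\hat Y}{\bar Y_0}+\frac1n\sum_{t\in\text{block 3}}\frac{\phi(X_t)\,\mathbf 1\{\hat f(X_t)>s_0\}}{\hat\pi(\hat f(X_t))}. \tag{3}$$

Separate runs give $\hat\phi_1$ and $\hat\phi_2$. Let $\hat G=\tilde G+\sqrt m\,\hat\phi_2$ and $\beta=C\sqrt{\log T}$. With the current value of $\epsilon$, let $\nu=\epsilon/(8A\beta\sqrt d)$. The *prior* is
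$$\theta_0=(0,\ \tilde G\tilde u+g\hat\phi_1),\qquad H=Q+\nu^2I,\qquad Q=4\operatorname{diag}(I_m,\hat G\hat G^T). \tag{4}$$

### 3.4. Confidence Widths and Optimistic Action

For $a\in D$, let $\mathrm{gap}(a)=\max_Df-f(a)$ and $\widehat{\mathrm{gap}}(a)=\max_D\hat f-\hat f(a)$. In round $t$ of a refinement block, let
$$Z_t=H^{-1}+\sum_sX_sX_s^T,\qquad w_t(a)=\min\{2,\beta\|a\|_{Z_t^{-1}}\},$$
where $s$ ranges over the earlier exploration rounds of the block.

If $\max_{a\in D_t}\{w_t(a)-\widehat{\mathrm{gap}}(a)/16\}>\epsilon/2$, the agent *explores* by playing the maximizer. Otherwise it plays greedily. A round is an exploration round exactly when $w_t(X_t)>\epsilon/2$, so the log identifies these rounds.

After the block, the new score is $\langle a,\hat\theta\rangle$ clipped to $[-1,1]$, where
$$\hat\theta=\theta_0+Z_{n+1}^{-1}\sum_sX_s\big(r_s-\langle X_s,\theta_0\rangle\big).$$

## 4. Theoretical Analysis

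We state the main result first and then its components. All proofs are in the appendices.

**Theorem 1 (Minimax Regret).** *Let $2\le m\le d/2$, $K\ge3$ and $g>0$, and assume (1).*

*(i) Forgetful agents have*
$$\mathfrak R_0=\widetilde\Theta\left(\sqrt{\Big(m+\min\Big\{d,\ \frac{g^2d^2}{K}\Big(1+\frac dK\Big)\Big\}\Big)T}\right).$$

*(ii) For every integer $1\le b\le m+gd/\sqrt K$,*
$$\mathfrak R_b=\widetilde\Theta\left(\sqrt{\Big(m+\min\Big\{d,\ \frac{g^2d^2}{Kb}\Big\}\Big)T}\right).$$
*The lower bound holds for every $b\ge1$. Its part $\Omega(\sqrt{mT})$ holds even for agents that retain everything.*

*(iii) Every index policy has regret $\Omega(\sqrt{dT})$ on some instance.*

### 4.1. Information Analysis

The three lower bounds use one family of instances. Near-ties among good actions are decided by a sign vector $\omega$, while the decision sets reveal $\omega$ only through their worst actions.

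Let $J_0=\{2,\dots,m\}$, $J_1=\{m+1,\dots,d\}$ and $r=d-m$. Fix $0<q\le1/(4d)$, a small $\delta>0$, and $\omega\in\{\pm1\}^{J_1}$. Put $\gamma=q\sqrt d\,\delta$ and $\kappa=1+g/2$. Under the law $\mu_\omega$, a vector $a\in\mathbb R^d$ is of one of three kinds.

- **Ladder**, with probability $1/2$. Its height is $1+i/K$ for a uniform rung $i\in[K]$. Independently, $(a_2,\dots,a_d)$ has one of three equally likely forms: zero (a *plain* action), $\pm s_je_j$ with $j$ uniform in $J_0$, or $\pm s_je_j$ with $j$ uniform in $J_1$.
- **Floor**, with probability $1/2-q$. Its height and its other coordinates are $0$.
- **Cellar**, with probability $q$. Its height is $-1$, $(a_2,a_{J_1})=\pm(\sqrt d,\xi)$, and its other coordinates are $0$. Relative to the uniform law, $\xi\in\{\pm1\}^{J_1}$ has density
$$1+\delta\langle\omega,\xi\rangle+\frac{\kappa\gamma^2}{2q}\big(\langle\omega,\xi\rangle^2-r\big).$$

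All signs $\pm$ are uniform and independent. The coordinate $a_1$ is the height, standardized to mean $0$ and variance $1$. The $s_j$ are chosen so that $\mathbb Ea_j^2=1$ on $J_0$ and $\mathbb Ea_j^2=1+\kappa\gamma^2$ on $J_1$. On $J_1$ they share a value $s$, with $s^2=6r(1+\kappa\gamma^2-q)\in[5r,7r]$.

Appendix A shows that a fixed linear image of $a$ is an instance of the model, with mean reward
$$\frac{a_1}{12}+\Delta\sum_{j\in J_1}\frac{\omega_ja_j}{s_j},\qquad \Delta=\frac{g\gamma s}{48}. \tag{5}$$

Let $\mu_0$ be the law on the same support under which $\xi$ is uniform. Let $S$ be the sum of $\xi$ over the cellar actions of $D\sim\mu_0^K$. The information about $\omega$ in a record $O=O(D)$ is measured by
$$\mathcal I(O)=\mathbb E_0\big\|\mathbb E_0[S\mid O]\big\|^2 .$$

**Lemma 2 (Information in One Record).** *Let $O=(X,B)$, and let $p_{\rm dev}$ be the probability under $\mu_0^K$ that $X$ does not have maximal height in $D$. Then $\mathcal I(O)\le C\mathcal I_*+4K^2d\,p_{\rm dev}$, where*
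$$\mathcal I_*=dq^3+\begin{cases}Kq(b+\log T)&\text{for a $b$-bit agent,}\\ \min\{Kq,K^2q^2\}&\text{for a forgetful agent,}\\ 0&\text{for an index policy.}\end{cases}$$

The middle case explains the value of the first bit. A note can stay silent until a rare cellar action appears. A tie-break cannot, because there is often no tie to break.

### 4.2. Transmission Error Analysis

**Lemma 3 (Warm-Up).** *W.h.p. the following hold.*

- *$\|a\|\le2A\sqrt d$ and $\|\theta\|\le1$.*
- *$\theta=(\theta_z,Gu)$ for some $u$, and the log determines $\tilde G,\tilde u$ with $\|\tilde G-G\|_F+\|\tilde u-u\|\le T^{-1/6}$.*
- *Each $\phi\in\{\phi_1,\phi_2\}$ satisfies $\|\phi\|\le Cd$, $\ \mathbb E\|\phi\|^2\le Cd$ and $\|\mathbb E\phi\|\le1/K$.*

**Lemma 4 (Transmission Error).** *W.h.p., a transmitter saved at accuracy $\epsilon$ has the following property. For each fresh run and each fixed vector $v$, w.h.p.*
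$$|\langle v,\hat\phi-\mathbb E\phi\rangle|\le\nu_0\|v\|,\qquad\text{where }\nu_0\lesssim\tau\epsilon/\sqrt N .$$

### 4.3. Regret Analysis

A score may be less accurate on worse actions, so we measure its error by
$$\mathrm{err}_\epsilon(\hat f)=\max_{a\in D}\big(|\hat f(a)-f(a)|-\mathrm{gap}(a)/2-\epsilon\big)_+ .$$
We write $\mathbb E\,\mathrm{err}_\epsilon(\hat f)$ for its mean over a fresh decision set $D$.

Call a prior $(\theta_0,\ H=Q+\nu^2I)$ *valid of rank $k$* if $0\preceq Q\preceq TI$, $\operatorname{rank}Q\le k$, and w.h.p.
$$|\langle v,\theta-\theta_0\rangle|\le\|v\|_H . \tag{6}$$
Here $v$ is any single vector determined by $H$, by the history before the prior's construction began, and by later or fresh decision sets.

**Lemma 5 (Refinement).** *Run $n\le4T$ refinement rounds with a valid prior of rank $k$, and let $\zeta=\mathbb E\,\mathrm{err}_{2\epsilon}(\hat f)$. The exploration rounds have expected regret at most $4n\zeta+\widetilde O(k/\epsilon)$. W.h.p. the new score $\hat f'$ satisfies*
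$$\mathbb E\,\mathrm{err}_\epsilon(\hat f')\le\zeta/8+\widetilde O\big(k/(n\epsilon)\big).$$

The factors hidden in Lemmas 4 and 5 do not depend on $C_1$.

These lemmas give progress in every epoch. If near-ties are frequent, the agent can signal and $\epsilon$ halves. If they are rare, greedy play is seldom wrong and $\rho$ halves. The regret per round is of order $\epsilon\rho$ in both cases.

## 5. Examples and Comparison with PSLB

For fixed $m$, Theorem 1 gives the following regrets, up to logarithms.

| Regime | Index policies | Forgetful | With notes |
|---|---|---|---|
| $g=1/d,\ K=3$ | $\ge\sqrt{dT}$ | $\sqrt{dT}$ | $\sqrt T$ with one bit |
| $g=1,\ K=d$ | $\ge\sqrt{dT}$ | $\sqrt{dT}$ | $\sqrt{dT/b}$ for $1\le b\le\sqrt d$ |
| $g=1,\ K=d^2$ | $\ge\sqrt{dT}$ | $\sqrt T$ | $\sqrt T$ |

Lale et al. state the rate $\widetilde O(\Upsilon\sqrt T)$ with $\Upsilon$ proportional to $1/K$. By the $\Omega(\sqrt{mT})$ bound, this cannot hold uniformly in $K$. We therefore compare with the explicit inequality at the end of their proof.

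That inequality contains the term $LS\Gamma\sqrt{\alpha T/K}$. In their notation, $L$ and $S$ bound $\|\hat x\|$ and $\|\theta_*\|$, and $\Gamma=2g_\psi+4\sqrt{g_xg_\psi}$. Over our class, $L^2\ge d$, $\alpha\ge d$, $S^2\ge cg/(1+g)$ and $\Gamma^2\ge cg(1+g)$. The term is thus at least $c\,gd\sqrt{T/K}$.

Apart from the unavoidable $\sqrt{mT}$, this is the minimax rate of one-bit agents whenever it is below $\sqrt{dT}$. For $K\ge d$ it is also the rate of forgetful agents. So this guarantee requires almost none of the data that PSLB collects, and any polynomial improvement on it requires polynomially many bits per round.

## 6. Related Work

The model is due to Lale et al. (2019). Dasarathy et al. (2026) treat exactly low-rank actions with missing coordinates, again using every offered action. They also note that the covariance of played actions cannot be inferred from that of offered actions, a step used in the analysis of PSLB. We do not rely on that analysis. Kausik et al. (2024) prove bounds for a subspace learned from offline rewards. Hanna et al. (2022) count the bits needed to convey the *played* context in unstructured problems. We know of no earlier bounds for agents that discard unplayed actions in this model.

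The $b$-bit case of Lemma 2 adapts the Fisher information bound of Barnes et al. (2019). The forgetful case uses a bounded likelihood ratio, as in local privacy (Duchi et al., 2013). Communication through actions appears in multiplayer bandits (Boursier and Perchet, 2019) and in Markov decision processes (Sokota et al., 2022). Choosing among samples by a hash is standard in steganography (Hopper et al., 2002). Recovering a law from maxima is familiar from auctions (Athey and Haile, 2002).

The refinement step combines known devices: reward-independent designs (Auer, 2002), the elliptical potential (Abbasi-Yadkori et al., 2011), anisotropic ridge penalties (Jun et al., 2019), monotone uncertainty (Zanette et al., 2021), and induction on errors relative to gaps (Simchi-Levi and Xu, 2022).

## 7. Conclusion

We determined the regret of agents that discard the unplayed actions, with and without short notes. Such agents can exploit hidden low rank structure, but index policies cannot.

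Our results leave out $K=2$, $m=1$ and short horizons, and we do not claim tightness for $b>m+gd/\sqrt K$. In the hard instances, $x$ and $\psi$ are uncorrelated but dependent, as the model permits. The rates may differ for independent or Gaussian perturbations.

## A. Information Analysis, Proofs of Lemma 2 and the Lower Bounds

The reward noise is standard Gaussian. Our choices will satisfy $1/q\le\Pi$ and $\delta\le\Pi/\sqrt T$, so the density of $\xi$ is positive.

### A.1. The instances belong to the model

In the cellar, $\mathbb E\xi_j=\delta\omega_j$ and $\mathbb E\xi_i\xi_j=\kappa\gamma^2\omega_i\omega_j/q$ for $i\ne j$. By sign symmetry, $a$ is centered and has covariance
$$\begin{pmatrix}I_m&\gamma e_2\omega^T\\ \gamma\omega e_2^T&I+\kappa\gamma^2\omega\omega^T\end{pmatrix}\succeq\frac12I .$$
Define the $m\times m$ matrix $\Lambda$ by $\Lambda^{-1}=\frac g4(2I+e_1e_2^T+e_2e_1^T)$, and set $\hat x=((\Lambda+I)^{1/2}a_{[m]},\ a_{J_1})$. Because $e_2^T(I+\Lambda^{-1})e_2=\kappa$, the covariance of $\hat x$ is $\Sigma=I+\Sigma_x$, with
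$$\Sigma_x=\binom IU\Lambda\binom IU^{T},\qquad U=\gamma\,\omega e_2^T(\Lambda+I)^{1/2}\Lambda^{-1}.$$
This matrix has rank $m$, and its eigenvalues do not depend on $\omega$. Since $\|U\|\le\Pi/\sqrt T$, we have $g/2\le1/\lambda_-\le g$ and $\lambda_+\le4\lambda_-$. The vector $\theta_*=\frac1{12}\binom IU(\Lambda+I)^{-1/2}e_1$ lies in the range of $\Sigma_x$ and gives (5).

The height has standard deviation in $[1/2,3/2]$, so $|a_1|\le6$. The second term of (5) is at most $\Pi/\sqrt T\le1/(72K)$ in absolute value. Hence mean rewards lie in $[-1,1]$, and
$$\text{an action of non-maximal height has regret at least }1/(36K). \tag{7}$$

It remains to split $\hat x$. Let $(\lambda_i,v_i)_{i\le m}$ be the nonzero eigenpairs of $\Sigma_x$. Let $\zeta=\sum_i\pm\sqrt{\lambda_i/(1+\lambda_i)}\,v_i$, with fresh independent signs, and put
$$x=\Sigma_x\Sigma^{-1}\hat x+\zeta,\qquad \psi=\Sigma^{-1}\hat x-\zeta .$$
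Then $x+\psi=\hat x$. Since $\mathbb E\zeta\zeta^T=\Sigma_x\Sigma^{-1}$, we get $\mathbb Ex\psi^T=0$, $\mathbb Exx^T=\Sigma_x$ and $\mathbb E\psi\psi^T=I$.

Finally, $\|\hat x\|_{\Sigma^{-1}}^2\le2\|a\|^2\le2(36+7d)\le32d$ and $\|\zeta\|^2\le m\min\{1,\lambda_+\}$. Thus $\|x\|^2\le41d\lambda_+$ and $\|\psi\|^2\le41d$, and Assumption 1 holds.

### A.2. Proof of Lemma 2

All probabilities are under $\mu_0^K$. We have $\|S\|\le K\sqrt d$ and
$$\mathcal I(O)=\mathbb E\|S\|^2-\min_v\mathbb E\|S-v(O)\|^2,$$
where $v$ may be restricted to functions bounded by $K\sqrt d$. Changing $O$ on an event of probability $p_{\rm dev}$ therefore changes $\mathcal I(O)$ by at most $4K^2d\,p_{\rm dev}$.

We make such a change. For an index policy, replace $X$ by the first maximizer of the index among the non-cellar actions, if there are any. For other agents, whenever $X$ has non-maximal height, replace it by the first action of maximal height.

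Now $X$ is in the cellar only when all $K$ actions are. By Jensen's inequality, this event contributes at most $q^KKr\le3dq^3$ to $\mathcal I$. It remains to bound the contribution of the other records.

*Index policies.* The new $X$ depends only on the positions and values of the non-cellar actions. Given these, $S$ has mean zero. The contribution is $0$.

*$b$-bit agents.* There are at most $2dK\cdot2^b$ other records. Given the number $M$ of cellar actions, $S$ is a sum of $M$ uniform sign vectors. So $\mathbb E[e^{\langle v,S\rangle}\mid M]\le e^{M\|v\|^2/2}$ for every $v$. For any event $E$, Jensen's inequality and optimization over $v$ give
$$\|\mathbb E[S\mid E,M]\|^2\le2M\log\big(1/\Pr(E\mid M)\big).$$
Conditioning on $M$ can only increase the contribution. Summing over records and bounding the entropy by the logarithm of their number gives at most $C\,\mathbb E[M](b+\log T)=CKq(b+\log T)$.

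*Forgetful agents.* Whether $X$ is the floor action depends only on the heights, so that record contributes $0$. Let $a$ be an atom on rung $i$, and let $F_i=\frac12+\frac i{2K}$ be the mass at or below that rung. The agent must play $a$ when it is offered and all other actions are lower. Therefore
$$\Pr(X=a)\ge K\mu_0(a)F_{i-1}^{K-1}.$$
The agent can play $a$ only when it is offered and no action is higher. For a unit vector $v$, this gives
$$\mathbb E\big[|\langle v,S\rangle|\mathbf 1\{X=a\}\big]\le K\mu_0(a)F_i^{K-1}\,\mathbb E|\langle v,S'\rangle| ,$$
where $S'$ is formed from $K-1$ actions conditioned to be no higher than $a$.

Each of these actions is in the cellar with probability at most $2q$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E|\langle v,S'\rangle|\le\min\{2Kq,\sqrt{2Kq}\}$. Since $(F_i/F_{i-1})^{K-1}\le e$,
$$\|\mathbb E[S\mid X=a]\|^2\le C\min\{K^2q^2,Kq\}.$$
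Averaging over $a$ completes the proof. ∎

### A.3. Proof of the lower bounds in Theorem 1

Let $P_\omega$ be the law of the log, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped. We use Assouad's method, with $J=J_1$.

*From testing to regret.* Let $E_j$ be the event that $D_t$ has exactly two actions on rung $K$, one plain and one of the form $\pm s_je_j$. These events are disjoint, and
$$\mu_0^K(E_j)=\frac{K(K-1)}{36K^2|J|}\Big(1-\frac1{2K}\Big)^{K-2}\ge\frac1{108|J|}.$$
The likelihood ratio of a decision set satisfies
$$d\mu_\omega^K/d\mu_0^K=1+\delta\langle\omega,S\rangle+O(\Pi\delta^2)\ge1/2 . \tag{8}$$

On $E_j$, the optimal actions under $\omega$ and $\omega^j$ differ, and every mistake costs at least $\Delta$. The set $D_t$ is independent of the past. By (8), the probabilities under $\omega$ and $\omega^j$ of a mistake on $E_j$ sum to at least $\frac12\mu_0^K(E_j)\big(1-\mathrm{TV}(P_\omega,P_{\omega^j})\big)$.

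Sum over $j$ and $t$, average over $\omega$, and apply Pinsker's inequality. This shows
$$\max_\omega\sum_{j\in J}\mathrm{KL}(P_\omega\|P_{\omega^j})\le|J|/2\quad\Longrightarrow\quad\max_\omega R_T\ge cT\Delta. \tag{9}$$

*Bounding the divergences.* We may assume $R_T\le\sqrt{dT}$ for every $\omega$, since otherwise all the claims hold. Given the past log, $O_t=(X_t,B_t)$ is a fixed function of $D_t$. By (8) and $\mathrm{KL}\le\chi^2$, the divergence between its laws under $\omega$ and $\omega^j$ is at most
$$16\delta^2\,\mathbb E_0\big[\mathbb E_0[S_j\mid O_t]^2\big]+\Pi\delta^4 .$$
The reward of an action $a$ adds $2\Delta^2a_j^2/s^2$, and these terms sum over $j$ to at most $2\Delta^2$.

By (7) and (8), $\sum_t\mathbb E_\omega\, p_{{\rm dev},t}\le72KR_T\le\Pi\sqrt T$. The chain rule and Lemma 2 now give
$$\sum_j\mathrm{KL}(P_\omega\|P_{\omega^j})\le2T\Delta^2+CT\delta^2\mathcal I_*+\Pi/\sqrt T .$$

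For a small constant $c_1$, choose
$$d_*=\min\Big\{d,\frac{g^2q^2d^3}{\mathcal I_*}\Big\},\qquad \delta=\frac{c_1}{gqd}\sqrt{\frac{d_*}T}.$$
Then $\Delta=\Theta(c_1\sqrt{d_*/T})$, and the sum of divergences is at most $Cc_1^2d+\Pi/\sqrt T\le r/2$. By (9), some instance has $R_T\ge c\sqrt{d_*T}$.

*Choosing $q$.*

- For forgetful agents take $q=1/(4d)$. Then $\mathcal I_*\le C\min\{K/d,K^2/d^2\}$, so $d_*\ge c\min\{d,\frac{g^2d^2}K(1+\frac dK)\}$.
- For $b$-bit agents the same $q$ gives $d_*\ge c\min\{d,\frac{g^2d^2}{K(b+\log T)}\}$.
- For index policies take $q=\min\{1/(4d),g^2d\}$. Then $d_*=\min\{d,g^2d^2/q\}=d$.

*The term $\sqrt{mT}$.* Remove the cellar by setting $q=\gamma=0$. The hidden subspace is then spanned by the first $m$ coordinates. Use the reward (5) with $J_0$ in place of $J_1$ and with $\Delta=\frac12\sqrt{(m-1)/T}$. The decision sets no longer depend on $\omega$. Even if the log contains all of them, the divergences sum to at most $2T\Delta^2=|J_0|/2$. The argument for (9) applies with $J=J_0$ and gives $R_T\ge c\sqrt{mT}$. ∎

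## B. Transmission Error Analysis, Proofs of Lemmas 3 and 4

We use Bernstein's inequality in Euclidean space (Pinelis, 1994) in the following form. The average of $n$ i.i.d. vectors with norm at most $M$ and mean squared norm at most $v$ is w.h.p. within $C(\sqrt{v\log T/n}+M\log T/n)$ of its mean.

### B.1. Proof of Lemma 3

The warm-up actions are i.i.d. copies of $\hat x$. Let $\Sigma=\Sigma_x+I$. By Hoeffding's inequality, w.h.p. all their empirical moments of order at most four are accurate to $T^{-1/5}$. The same holds for the average of $r_tX_t$, which estimates $\Sigma\theta_*$. The Davis–Kahan theorem then gives $\|\hat V_\perp^TV\|\le\Pi T^{-1/5}$.

It follows that $\|z\|^2\le2A^2d$, $\|y\|^2\le2Ad$ and $\mathbb Ezz^T\preceq AI$. It also follows that $\Lambda:=\hat V^T\Sigma_x\hat V\succeq\frac12\lambda_-I$.

In the new coordinates, $\theta=(\sqrt{1+\lambda_-}\,\hat V^T\theta_*,\ \hat V_\perp^T\theta_*)$. So $\|\theta\|^2\le\theta_*^T\Sigma\theta_*\le1$.

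The range of $\Sigma_x\hat V$ is $\operatorname{span}(V)$, which gives $\theta_*=\Sigma_x\hat V\Lambda^{-1}\hat V^T\theta_*$. Also $\hat V_\perp^T\Sigma_x\hat V=\hat V_\perp^T\Sigma\hat V=\sqrt{1+\lambda_-}\,G$. Hence $\hat V_\perp^T\theta_*=Gu$ with $u=\Lambda^{-1}\theta_z$, and $\|u\|\le2g$.

Given $\hat V$ and $\hat V_\perp$, both $G$ and $u$ are $\Pi$-Lipschitz functions of $(\Sigma,\Sigma\theta_*)$ near the true values. The plug-in estimates $\tilde G,\tilde u$ therefore have error at most $\Pi T^{-1/5}\le T^{-1/6}$. The bounds on $\phi$ follow from $\|\tilde u\|\le3g$ and the bounds on $y$ and $z$. ∎

### B.2. The threshold and the test

Let $\iota=C\epsilon\sqrt{\log T/N}$, which is at most $1/8$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. $\sup|\hat\Phi-\Phi|\le C\sqrt{\log T/n}=\iota\rho$. Consequently
$$\Phi(s_0-)\le2\rho,\qquad \Phi(s_0)\ge\rho/2,\qquad |\hat\Phi(s)/\Phi(s)-1|\le2\iota\ \text{ for } s\ge s_0. \tag{10}$$

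By (2) and Hoeffding's inequality, w.h.p. the first $j$ outputs of the test sum to $pj\pm\frac14\sqrt{Nj}/\epsilon$ for every $j\le n$. Each output has absolute value $2$, so
$$\frac34\le\frac{\epsilon p\sqrt{n'}}{\sqrt N}\le2\ \text{ on success},\qquad p\le2\rho\ \text{ on failure}. \tag{11}$$

### B.3. Proof of Lemma 4

Assume (10) and (11). Call an action *low* if its score is at most $s_0$, and *high* otherwise. Let $F_0=F(s_0)$ and $\phi_{\rm low}=\mathbb E[\phi\mid\text{low}]$. We show that the two terms of (3) estimate the two terms of
$$\mathbb E\phi=F_0\phi_{\rm low}+\mathbb E[\phi\mathbf 1_{\rm high}].$$

Every epoch has $n\le4T$, so $\log(1/\rho)\le\log T$. By (10), $1-F_0\le\log(2/\rho)/K\lesssim1/K$. Hence
$$\mathbb E[\|\phi\|\mathbf 1_{\rm high}]\lesssim d/K,\qquad \|\phi_{\rm low}\|\le\|\mathbb E\phi\|+Cd(1-F_0)\lesssim d/K. \tag{12}$$

*Low actions.* Let $p_1$ be the probability that a list of $K-1$ actions is usable. Since $a_k$ is independent of $D_{-k}$,
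$$\mathbb EY=p_1F_0\phi_{\rm low},\qquad \mathbb EY_0=p_1F_0 .$$
Adding a low action to a usable list keeps it usable. So $Y$ and $Y_0$ vanish unless $D$ is usable, and they can be sent.

Conversely, a usable list stays usable when any action other than the greedy action and its rival is deleted. This gives $p_1\ge\frac{K-2}Kp\ge p/3$. By (11),
$$1/(p_1\sqrt{n'})\le4\epsilon/\sqrt N. \tag{13}$$
It also shows that, on a usable list, $Y$ is within $Cd/K$ of $\frac1K\sum_k\phi(a_k)\mathbf 1_{\rm low}(a_k)$. By (12) and Bernstein's inequality, $\|Y\|\lesssim\tau$ w.h.p.

Thus $|\langle\xi_t,Y\rangle|\le\bar\tau$ w.h.p., and clipping changes expectations by at most $\Pi T^{-C}$. Up to this negligible error, (2) shows that $\bar\tau o_t\xi_t$ has mean $\mathbb EY$. Its inner product with $v$ has absolute value $2\bar\tau|\langle v,\xi_t\rangle|$, so it is sub-Gaussian with parameter $C\bar\tau\|v\|$. Therefore, w.h.p.,
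$$|\langle v,\hat Y-\mathbb EY\rangle|\lesssim\tau\|v\|/\sqrt{n'},\qquad 0\le\bar Y_0-p_1F_0\lesssim1/\sqrt{n'} .$$

The error of the first term of (3) is
$$\frac{\hat F(s_0)}{\bar Y_0}(\hat Y-\mathbb EY)+\Big(\hat F(s_0)\frac{p_1F_0}{\bar Y_0}-F_0\Big)\phi_{\rm low}.$$
By (10), the first coefficient is at most $2/p_1$. The second has absolute value at most $2\iota+(\bar Y_0-p_1F_0)/p_1$. By (12) and (13), the error in direction $v$ is $\lesssim\tau\epsilon\|v\|/\sqrt N$.

*High actions.* An action is greedy when all earlier actions score less and no later action scores more. So the greedy action has density $\pi(\hat f(a))$ relative to the law of $a$, where
$$\pi(s)=\sum_{i=0}^{K-1}F(s-)^iF(s)^{K-1-i}.$$
For $s>s_0$, (10) gives $\pi(s)\ge K\rho/2$. Each summand has total degree $(K-1)/K$ in $\Phi(s-)$ and $\Phi(s)$, so (10) also gives $|\hat\pi(s)/\pi(s)-1|\le2\iota$.

The second term of (3) therefore has bias at most $4\iota\,\mathbb E[\|\phi\|\mathbf 1_{\rm high}]\lesssim\iota d/K$. Its summands have norm at most $Cd/(K\rho)$, so its fluctuation is w.h.p. $\lesssim d/(K\rho\sqrt n)=d\epsilon/(K\sqrt N)$. Both are $\lesssim\tau\epsilon/\sqrt N$. ∎

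## C. Confidence Width Analysis, Proof of Lemma 5

Apply the definition of $\mathrm{err}_\epsilon$ to $a$ together with the optimal action, and then to $a$ together with the greedy action. This gives
$$\mathrm{gap}(a)\le2\,\widehat{\mathrm{gap}}(a)+4(\mathrm{err}_\epsilon+\epsilon),\qquad \widehat{\mathrm{gap}}(a)\le\tfrac32\mathrm{gap}(a)+2(\mathrm{err}_\epsilon+\epsilon). \tag{14}$$

*The sum of widths.* In this step, sums run over the exploration rounds. Put $\ell_t=\min\{1,\|X_t\|^2_{Z_t^{-1}}\}$ and $\Xi=\sum X_tX_t^T$. Since $w_t(X_t)>\epsilon/2$, the choice of $\nu$ gives $\nu^2\|X_t\|^2\le\epsilon^2/(16\beta^2)\le\ell_t/4$.

We telescope $\det Z_t$ and use $\det(I+M+M')\le\det(I+M)\det(I+M')$ for $M,M'\succeq0$. This yields
$$\sum\ell_t\le2\log\det(I+H\Xi)\le2\nu^2\operatorname{tr}\Xi+2k\log(1+T\operatorname{tr}\Xi)\le\tfrac12\sum\ell_t+Ck\log T .$$
Therefore
$$\sum w_t(X_t)\le\frac2\epsilon\sum w_t(X_t)^2\le\frac{2\beta^2}\epsilon\sum\ell_t\lesssim\frac k\epsilon . \tag{15}$$

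In an exploration round, $\widehat{\mathrm{gap}}(X_t)\le16w_t(X_t)$ and $\epsilon\le2w_t(X_t)$. By (14) at accuracy $2\epsilon$, the regret of that round is at most $48w_t(X_t)+4\,\mathrm{err}_{2\epsilon}$. This proves the first claim.

*The widths are valid.* Let $Z=Z_{n+1}$ and let $a$ be a fresh action. Then
$$\langle a,\hat\theta-\theta\rangle=a^TZ^{-1}\sum_sX_s\eta_s-\langle v,\theta-\theta_0\rangle,\qquad v=H^{-1}Z^{-1}a .$$
The explored actions depend only on $\hat f$, $\epsilon$, $H$ and the decision sets of the block. They do not depend on $\theta_0$ or on the block's rewards. The first term is therefore conditionally sub-Gaussian with parameter $\|a\|_{Z^{-1}}$. Inequality (6) applies to the second term, and $\|v\|_H\le\|a\|_{Z^{-1}}$.

Hence $|\hat f'(a)-f(a)|\le w_{n+1}(a)$ w.h.p. By Markov's inequality, w.h.p. over the history, this bound holds on all of a fresh $D$ with probability at least $1-1/T$.

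*The widths are small.* Define
$$\zeta_t(D)=\max_{a\in D}\big(w_t(a)-\widehat{\mathrm{gap}}(a)/16-\epsilon/2\big)_+\in[0,2].$$
This is nonincreasing in $t$. Also, $\zeta_t(D_t)$ is at most $w_t(X_t)$ in exploration rounds and is $0$ in the others. The multiplicative Chernoff bound for adapted sequences and (15) give, w.h.p.,
$$n\,\mathbb E_D\zeta_{n+1}(D)\le\sum_{t\le n}\mathbb E_D\zeta_t(D)\le2\sum_{t\le n}\zeta_t(D_t)+C\log T\lesssim k/\epsilon .$$

By (14) at accuracy $2\epsilon$,
$$w_{n+1}(a)\le\zeta_{n+1}(D)+\tfrac3{32}\mathrm{gap}(a)+\tfrac18\mathrm{err}_{2\epsilon}(\hat f)+\tfrac34\epsilon .$$
So $\mathrm{err}_\epsilon(\hat f')\le\zeta_{n+1}(D)+\mathrm{err}_{2\epsilon}(\hat f)/8$ whenever the widths are valid on $D$. The remaining decision sets add at most $2/T$ to the mean. This proves the second claim. ∎

## D. Regret Analysis, Proof of the Upper Bounds in Theorem 1

The warm-up costs $O(\sqrt T)$, and the failures of all w.h.p. events together cost $O(1)$. Each epoch lasts at least $n$ rounds, and $n$ at most quadruples between epochs. So $n\le4T$ in every epoch that starts by time $T$. We count the last epoch in full.

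### D.1. Forgetful agents

Assume $m+g^2d\tau^2\le d$. The other case is covered by D.2.

*The prior is valid of rank $2m$.* By (4),
$$\theta-\theta_0=\Big(\theta_z,\ \ \hat G(u-\tilde u)+(G-\hat G)(u-\tilde u)+g(\mathbb E\phi_1-\hat\phi_1)\Big). \tag{16}$$
The latest transmitter was saved at twice the current $\epsilon$. For large $C_1$, Lemma 4 therefore gives $g\nu_0\le\nu/4$.

Applying Lemma 4 to each coordinate of $\phi_2$ gives $\|G-\hat G\|_F\le\Pi\nu_0$. So $Q\preceq TI$, and $\|(G-\hat G)(u-\tilde u)\|\le\Pi T^{-1/6}\nu_0\le\nu/4$.

The matrix $H$ does not depend on the run for $\phi_1$. Given the earlier history, any $v=(v_z,v_y)$ allowed in (6) is thus independent of that run. By Lemma 4, w.h.p.,
$$|\langle v,\theta-\theta_0\rangle|\le\|v_z\|+\|\hat G^Tv_y\|+\tfrac\nu2\|v\|\le\|v\|_H .$$

*Invariants.* We claim that at the start of each epoch,
$$\mathbb E\,\mathrm{err}_\epsilon(\hat f)\le\epsilon\rho,\qquad \Pr\big(\exists a\in D:\ 1/T<\mathrm{gap}(a)\le8\epsilon\big)\le10\rho . \tag{17}$$
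Both hold initially.

The first is trivial while $\epsilon=1$ and $\hat f=0$. Otherwise, the new accuracy $\epsilon'$ is at least $\epsilon/2$, so $\mathbb E\,\mathrm{err}_{2\epsilon'}(\hat f)\le\epsilon\rho$. For large $C_1$, Lemma 5 gives
$$\mathbb E\,\mathrm{err}_{\epsilon'}(\hat f')\le\epsilon\rho/8+\widetilde O(m\epsilon\rho^2/N)\le\epsilon\rho/2=\epsilon'\rho' .$$

The second invariant is preserved when $\epsilon$ halves, because its event shrinks. Suppose instead that the test fails. Consider a decision set with $\mathrm{err}_\epsilon\le\epsilon$ that contains an action $a$ with $1/T<\mathrm{gap}(a)\le8\epsilon$. By (14), both $a$ and the optimal action have scores within $16\epsilon$ of the top. They lie in different cells, because $\|\theta\|\le1$. So the set is usable unless its top score is below $s_0$.

By Markov's inequality, (10) and (11), the probability in (17) is then at most
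$$\Pr(\mathrm{err}_\epsilon>\epsilon)+\Phi(s_0-)+p\le\rho+2\rho+2\rho=10\rho' .$$

*Regret of an epoch.* By (14), a greedy action has gap at most $8\epsilon$ when $\mathrm{err}_\epsilon\le\epsilon$, and at most $8\,\mathrm{err}_\epsilon$ otherwise. By (17), a greedy round has expected regret at most $88\epsilon\rho+1/T$.

A rival has gap at most $36\epsilon+4\,\mathrm{err}_\epsilon$ and is played only on usable sets. So sending adds at most $36\epsilon p+4\epsilon\rho$ per round.

We have $n\epsilon\rho=\sqrt{Nn}$. By (11), the length of any sending block times $\epsilon p$ is at most $2\sqrt{Nn}$. Each greedy or sending block therefore costs $O(\sqrt{Nn})$. A transmitter saved in an earlier epoch satisfies the same bound with its own smaller $n$.

By Lemma 5, exploration costs at most $4n\epsilon\rho+\widetilde O(m/\epsilon)=O(\sqrt{Nn})$. Summing over the geometrically growing epochs gives
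$$R_T=O(\sqrt{NT})=\widetilde O\Big(\sqrt{(m+g^2d\tau^2)T}\Big).$$
Since $g^2d\tau^2\le\frac{2g^2d^2}K(1+\frac dK)$, this is the bound in (i).

### D.2. The ambient bound

Suppose that a valid prior of rank $k$ is available in each epoch, and that $N\ge k\log^{C_1}T$. Consider the following simpler schedule. Start from $\hat f=0$ and $\epsilon=1$. In each epoch, set $n=\max\{N/\epsilon^2,\lceil\sqrt T\rceil\}$, halve $\epsilon$, and refine for $n$ rounds.

Lemma 5 maintains $\mathbb E\,\mathrm{err}_\epsilon\le\epsilon$. By (14), each greedy round costs $O(\epsilon)$. Each of the $O(\log T)$ epochs therefore costs $O(\sqrt{Nn}+\sqrt T)$, and the total regret is $\widetilde O(\sqrt{NT})$.

The prior $\theta_0=0$, $Q=I$ is always valid of rank $d$. So a forgetful agent can achieve $\widetilde O(\sqrt{dT})$. This completes (i).

### D.3. Agents with $b$ bits

Let $\bar d=m+g^2d^2/(Kb)$. In the stated range, either $b\le2m$ or $b\le2gd/\sqrt K$, so $b\le4\bar d$. If $\bar d>d/8$, use the ambient bound. Otherwise $b\le d-m$, and we use the schedule of D.2 with $N=\lceil6\bar d\log^{C_1}T\rceil$.

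Each prior is built from two blocks of $n$ greedy rounds, one for $\phi_1$ and one for $\phi_2$. These blocks change the regret only by a constant factor. It remains to construct a valid prior of rank $2m+b$.

*Encoding.* Now let $Y=\frac1K\sum_k\phi(a_k)$. By Lemma 3, $\mathbb E\|Y\|^2\le\tau_1^2:=Cd/K$. Choose the least $I$ such that $2^I\tau_1$ bounds $|\langle\xi,Y\rangle|$ for all sign vectors $\xi$. Then $I=O(\log T)$. Define the bands $[0,\tau_1]$ for $i=0$ and $(2^{i-1}\tau_1,2^i\tau_1]$ for $1\le i\le I$.

For each of the $b$ bits independently, the seed supplies a uniform sign vector $\xi$, a uniform band $i$ and a uniform sign $\varsigma$. Put $W=\langle\xi,Y\rangle$. If $\varsigma W$ lies in band $i$, the bit is $1$ with probability $|W|/(2^i\tau_1)$. Otherwise it is $0$. Decode it as
$$\hat Y=2(I+1)\,\varsigma\,2^i\tau_1\,\xi\cdot\text{bit}.$$
Then $\mathbb E[\hat Y\mid Y]=Y$ and $\|\hat Y\|\lesssim\Pi$. Moreover,
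$$\mathbb E[\langle v,\hat Y\rangle^2\mid Y]\le2(I+1)\,\mathbb E_\xi\big[\langle v,\xi\rangle^2(2W^2+\tau_1^2)\big]\lesssim\|v\|^2(\|Y\|^2+\tau_1^2).$$

Let $\hat\phi$ be the average of $\hat Y$ over all bits and rounds of the block. Apply Bernstein's inequality over the rounds. Its range term is negligible because $n\ge\sqrt T$. For fixed $v$, w.h.p.,
$$|\langle v,\hat\phi-\mathbb E\phi\rangle|\lesssim\sqrt{\frac{\mathbb E\langle v,\phi\rangle^2+d\|v\|^2/b}{Kn}}. \tag{18}$$

*The prior.* The matrix $M=\mathbb E\phi_1\phi_1^T$ has trace at most $Cd$. Its entries involve moments of order at most four, so by B.1 its empirical version from the warm-up is within $T^{-1/6}$ of it. Let $P_b$ project onto the top $b$ eigenvectors of that empirical matrix. Then $\|(I-P_b)M(I-P_b)\|\le Cd/b$.

By (18), there is a $\nu_0\lesssim\sqrt{d/(Kbn)}$ such that, for fixed $v$, w.h.p.
$$|\langle v,(I-P_b)(\hat\phi_1-\mathbb E\phi_1)\rangle|\le\nu_0\|v\|,\qquad \|\hat\phi_i-\mathbb E\phi_i\|\le\Pi\nu_0\quad(i=1,2).$$
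The choice of $N$ gives $g\nu_0\le\nu/4$. Since $n\ge\sqrt T$, we also have $g\|\hat\phi_1-\mathbb E\phi_1\|\le1$.

Use (4) with $Q=4\operatorname{diag}(I_m,\ \hat G\hat G^T+P_b)$. As in D.1, (16) gives, w.h.p.,
$$|\langle v,\theta-\theta_0\rangle|\le\|v_z\|+\|\hat G^Tv_y\|+\|P_bv_y\|+\tfrac\nu2\|v\|\le\|v\|_H .$$
The prior is valid of rank $2m+b\le6\bar d$. By D.2, the regret is $\widetilde O(\sqrt{\bar dT})$, which completes (ii). ∎
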